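\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Disc}{\mathrm{Disc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A fast oracle inequality for learning in a Hawkes network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jaffard, Vaiter, Muzy and Reynaud-Bouret proved that a linear Hawkes network trained on $M$ objects, each shown for $N$ time steps, matches on average the best safety discrepancy up to an error of order $M^{-1/2}+(NM)^{-1/2}$. We give a learning rule for which the same inequality holds with $M^{-1}\ln M$ in place of $M^{-1/2}$. A second rule covers every Lipschitz activation, with inhibition. For $d$ input neurons and fixed class proportions, its expected error is at most of order $\sqrt d/M+d/(M\sqrt N)+(NM)^{-1/2}$, up to logarithms. For the linear network with two classes, we show that the smaller of this rate and $M^{-1/2}$ is optimal up to logarithms.
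\end{abstract}

\section{INTRODUCTION}

A spiking network learns a category from two resources: the number of objects it meets, and the time during which it observes the spikes caused by each of them. A theory of learning for such networks should say how the final performance depends on both.

Hawkes processes give a model in which this can be studied. In the network of \citet{han}, each class has an output neuron, whose spiking probability depends on a weighted sum of past input spikes. Their algorithm, HAN, treats the connections of a neuron as experts and aggregates them. Their main result is an oracle inequality for the linear network. Averaged over the learning phase, the lead of the correct neuron over the others is at least the best lead that fixed weights can guarantee on every object, minus two errors. With $M$ objects shown for $N$ steps each, the spiking noise costs $(NM)^{-1/2}$ and the regret of the aggregation costs $M^{-1/2}$. The regret term dominates, so longer presentations do not improve the order of the bound.

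Our purpose is to find the true size of the error in this inequality. The starting point is that it compares an \emph{average} with a \emph{minimum}. Applying an increasing concave function to the lead commutes with the minimum, and by Jensen's inequality it can be undone in the average. The network may therefore learn with a curved gain, for which the regret is much smaller. The difficulty is that a curved function of noisy spike counts is biased, and that removing the bias destroys its concavity.

\medskip
\noindent\textbf{Contributions.} For fixed class proportions, our results are as follows.\\
$\bullet$ For the linear network we prove a \textbf{fast oracle inequality} (Theorem~\ref{th:fast}). It compares the same two quantities as that of \citet{han}, with leading constant $1$ and with their noise term up to an absolute factor. The term $M^{-1/2}$ becomes $M^{-1}\ln M$.\\
$\bullet$ We prove an oracle inequality for the \textbf{general Hawkes network}, with any Lipschitz activation and with inhibition (Theorem~\ref{th:general}). It holds in expectation and has a better dependence on the number of inputs, but its rule is not computationally efficient.\\
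$\bullet$ We prove a \textbf{lower bound} for all learning rules (Theorem~\ref{th:lower}). For two balanced classes it determines the best error of the linear network, up to logarithms, jointly in $M$, $N$ and the number of inputs (Corollary~\ref{cor:minimax}).\\
$\bullet$ Our rules need no communication between output neurons when each of them receives all the inputs. If the neurons have separate inputs and cannot communicate, the rate $M^{-1/2}$ cannot be improved (Proposition~\ref{prop:local}).

\medskip
\noindent\textbf{Related Work.} \citet{chani} add hidden layers to HAN, and \citet{decision} adapt it to continuous time and reaction times. To our knowledge, neither work lowers the $M^{-1/2}$ term. For Lipschitz functions of linear predictors, \citet{rst} obtain average regret $M^{-1/2}$ up to logarithms by non-constructive methods.

Fast rates without observation noise are known in neighboring problems. \citet{bullins} study a ``max-regret'' game arising in convex optimization and relate its value to the sequential fat-shattering dimension. The limit $N=\infty$ of our linear problem is a game of this kind. We do not claim the rate $1/M$ as new in that limit, and our first lower bound construction is a shattering argument of the same type. \citet{sakaue} use curved surrogates to get logarithmic regret in inverse linear optimization, and \citet{dg} get fast rates for realizable regression by controlling the errors at each scale. What we add is the analysis for finite $N$, where the learner sees only noisy versions of the gains, together with matching lower bounds.

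Several tools are borrowed. The determinant argument for quadratic gains comes from \citet{vovk}, \citet{aw} and \citet{hak}. Debiasing with independent copies of a noisy input is used by \citet{css}, and the entrywise control of a debiased quadratic form by \citet{lw}. Theorem~\ref{th:general} uses Maurey's sampling argument \citep{pisier}, a sum of entropies at several resolutions in the spirit of \citet{aa}, and the use of a predictable part of the gain as in \citet{rs}.

\section{FRAMEWORK}

\subsection{First notations and set-up}

We use the model of \citet{han}; Appendix~\ref{app:not} lists the main notations. There are $d=|I|\ge2$ input neurons and $k=|J|\ge 2$ classes, each identified with an output neuron. Every nature $o$ in a finite set $\mathcal O$ belongs to one class. An arbitrary fixed sequence of natures $o(1),\dots,o(M)$ is presented, and $j(m)$ is the class of $o(m)$. Class $j$ occurs $M^j\geq1$ times. As in HAN, these numbers are known in advance. Set
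\[
n=\min_{j}M^j,\qquad \xi=\frac nM,\qquad \omega_m=\frac{n}{M^{j(m)}}.
\]
Thus $0<\omega_m\le1$, and the $\omega_m$ of each class sum to $n$.

\subsection{The input layer}

During round $m$ the inputs emit i.i.d.\ vectors $X_{m,1},\dots,X_{m,N}\in\{0,1\}^I$. Their law depends only on $o(m)$, and their mean is denoted $p_m$. Rounds are independent. Different neurons may be arbitrarily dependent within a time step. We thus assume independence in time for the whole vector, as do \citet{chani}, whereas \citet{han} assume it neuron by neuron. We write $\widehat p_m=N^{-1}\sum_tX_{m,t}$.

\subsection{The output layer}

Neuron $j$ has a non-empty set $I^j\subset I\times\{+,-\}$ of excitatory and inhibitory connections. Its weights $w^j$ form a probability vector on $I^j$, and $\W$ is the set of families $w=(w^j)_{j\in J}$. At time $t>K$, neuron $j$ spikes with conditional probability
\[
\varphi^j_{m,t}(w^j)=\varphi\big(\nu^j+\ip{w^j}{Z^j_{m,t}}\big)\in[0,1],
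\qquad
Z^j_{m,t}(i,\pm)=\pm\sum_{s=1}^Kg_\pm(s)X^i_{m,t-s}.
\]
Here $\varphi$ is Lipschitz, $\nu^j$ is the spontaneous activity, and $g_+,g_-$ are probability vectors. The \emph{linear network} (the HAN Solo case) has $\varphi=\mathrm{Id}$, $\nu^j=0$ and no inhibition. In that case we view $I^j$ as a subset of $I$ and extend $w^j$ by zero to $I$.

The lead of the correct neuron, and its mean for fixed $w$, are
\[
R_{m,t}(w)=\varphi^{j(m)}_{m,t}(w^{j(m)})-\frac1{k-1}\sum_{j\ne j(m)}\varphi^{j}_{m,t}(w^{j}),
\qquad r_m(w)=\E R_{m,t}(w).
\]
Both lie in $[-1,1]$. For the linear network,
\[
r_m(w)=\ip{y_m(w)}{p_m},\qquad y_m=y^{j(m)},\qquad y^j(w)=w^j-\frac1{k-1}\sum_{j'\ne j}w^{j'}.
\]

\subsection{Feasible weight family and discrepancies}

Let $p^j_o(q^j)$ be the mean spiking probability of neuron $j$ with weights $q^j$ on the nature $o$.

\begin{definition}[\citealp{han}]
The \emph{safety discrepancy} of $q\in\W$ is
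\[
\Disc_{\mathrm{safe}}(q)=\min_{j\in J,\ o\in j,\ j'\ne j}\big\{p^j_o(q^j)-p^{j'}_o(q^{j'})\big\}.
\]
The family $q$ is \emph{feasible} if this number is positive.
\end{definition}

We write $\gamma=\max_{q\in\W}\Disc_{\mathrm{safe}}(q)$. A maximizer $q$ satisfies $r_m(q)\ge\gamma$ for every $m$. In the linear network, let $\widehat r_m(w)=\ip{y_m(w)}{\widehat p_m}$. The \emph{network discrepancy} of \citet{han}, and its analogue for general $\varphi$, are
\[
\Disc_M(w_{1:M})=\frac1{kn}\sum_{m=1}^M\omega_m\widehat r_m(w_m),
\qquad
\overline{\Disc}_M(w_{1:M})=\frac1{kn}\sum_{m=1}^M\omega_m r_m(w_m).
\]
A \emph{learning rule} chooses $w_m$, possibly at random, from the labels and the input spikes of the earlier rounds. For such a rule the two discrepancies have the same expectation in the linear network. For any $\varphi$, $\E\,\overline{\Disc}_M$ is also the expectation of the same average computed from the actual spiking frequencies of the output neurons.

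\subsection{Learning rule and gain formula}\label{sec:rule}

Consider the linear network with $N\ge2$. Let $\widehat p\,'_m$ be the mean of the first $\lfloor N/2\rfloor$ input vectors of round $m$, and $\widehat p\,''_m$ the mean of the others. Define $\widehat r\,'_m$ and $\widehat r\,''_m$ from them in the same way as $\widehat r_m$. Our first rule, \emph{Curved HAN}, uses the gain
\begin{equation}\label{eq:gain}
g_m(w)=\omega_m\big(\widehat r_m(w)-\kappa\,\widehat r\,'_m(w)\,\widehat r\,''_m(w)\big)
\end{equation}
and chooses
\begin{equation}\label{eq:rule}
w_{m+1}\in\arg\max_{w\in\W}F_m(w),\qquad F_m(w)=\sum_{s=1}^m g_s(w)-\beta\,\KL(w\|w_1).
\end{equation}
Here $w_1$ is the family of uniform weights and $\KL(w\|w')=\sum_j\KL(w^j\|w'^j)$. For $\kappa=0$ this is exactly HAN with the exponentially weighted average (EWA). For $\kappa>0$ the rule also stores one $d\times d$ matrix per class, the sum of the products $\widehat p\,'_s(\widehat p\,''_s)^\top$.

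Call a rule \emph{local} if $w^j_m$ is computed from the labels and from the spikes of the presynaptic neurons of $j$ only. Suppose every output neuron receives every input, as in the example of \citet{han}. Then Curved HAN is local: each neuron can solve \eqref{eq:rule} by itself and keep its own block. This is weaker than the locality of HAN, which keeps one number per synapse. For other connectivities our upper bounds still hold, but the neurons must pool their inputs.

\section{THEORETICAL RESULTS}

\subsection{Fast average learning}

Fix $\alpha\in(0,1]$ and let $L=\ln(2dk/\alpha)$. For HAN with EWA in the linear network, the oracle inequality of \citet{han} states that if a feasible family exists, then with probability at least $1-\alpha$,
\begin{equation}\label{eq:source}
\Disc_M(w_{1:M})\ge\gamma-\frac{k}{\xi(k-1)}\sqrt{\frac{\ln d}{2M}}-\sqrt{\frac{2L}{\xi NM}}.
\end{equation}

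\begin{theorem}[Fast oracle inequality]\label{th:fast}
Consider the linear network with $N\ge2$. Run Curved HAN with $\kappa=1/(100L)$ and $\beta=1+\sqrt{n/(NL)}$. There is an absolute constant $C$ such that, with probability at least $1-\alpha$,
\[
\Disc_M(w_{1:M})\ge\gamma-C\,\frac{dL\ln(1+\xi M)}{\xi M}-C\sqrt{\frac{L}{\xi NM}}.
\]
On the same event, all the functions $F_m$ are strongly concave on $\W$.
\end{theorem}

For a given network and fixed $\xi$ and $\alpha$, the error is $O(M^{-1}\ln M+(NM)^{-1/2})$. As long as $N\le M/\ln^2M$, it is governed by the total observation time $NM$, and it is smaller than the error in \eqref{eq:source} by a factor of order $\sqrt N$. The last assertion means that each update is a convex optimization problem in at most $dk$ variables.

\subsection{The general Hawkes network}

We now allow any Lipschitz $\varphi$, spontaneous activity and inhibition. The lead is then no longer linear or concave in the weights. Our second rule, \emph{Multiscale HAN}, is defined in Appendix~\ref{app:multi}. Its experts are pairs made of a weight family and a lead that this family claims to guarantee. An expert is credited with its claim. Small departures from the claim are scored by a curved gain like \eqref{eq:gain}, and large shortfalls are penalized scale by scale. The weights of each round are drawn from a distribution over the experts. Let
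\[
\rho=\frac{\sqrt d}{n}+\frac{d}{n\sqrt N}+\frac1{\sqrt{nN}},\qquad\text{where } n=\xi M.
\]

\begin{theorem}[Oracle inequality for the general network]\label{th:general}
Suppose $N>3K$. Then Multiscale HAN satisfies
\[
\E\,\overline{\Disc}_M(w_{1:M})\ge\gamma-C\rho\,\ln^2(Md),
\]
where $C$ depends only on $K$ and on the Lipschitz constant of $\varphi$.
\end{theorem}

Compared with Theorem~\ref{th:fast}, and apart from logarithms, the factor $d$ in front of $1/M$ becomes $\sqrt d+d/\sqrt N$. The price is that the number of experts is exponential in $dk$. This rule too is local when every output neuron receives every input.

\subsection{Optimality}

In this section the network is linear, with two classes $A$ and $B$ and $M^A=M^B=n$. A \emph{task} consists of the natures, their input laws and the sequence of objects. It is feasible if $\gamma>0$.

\begin{theorem}[Lower bound]\label{th:lower}
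Suppose $I^A=I^B=I$ and $d\ge5$. There is an absolute constant $c>0$ such that, for all $n,N\geq 1$ and every learning rule, some feasible task satisfies
\[
\gamma-\E\,\Disc_M(w_{1:M})\ge
c\max\bigg\{\frac{\sqrt{n\wedge d}}{n},\ \frac{\sqrt n\wedge(d/\sqrt N)}{n\ln d},\ 1\wedge\sqrt{\frac{\ln d}{nN}}\bigg\}.
\]
\end{theorem}

The third term has the order of the noise term of Theorem~\ref{th:fast}. The second comes from tasks in which a noise shared by all inputs hides the information that would identify the best weights.

\begin{corollary}[Best possible error]\label{cor:minimax}
In the setting of Theorem~\ref{th:lower}, let $E^*$ be the infimum over learning rules of the supremum over feasible tasks of $\gamma-\E\,\Disc_M(w_{1:M})$. For absolute constants $c,C>0$,
\[
\frac{c}{\ln d}\,\min\{n^{-1/2},\rho\}\le E^*\le C\ln^2(Md)\,\min\{n^{-1/2},\rho\}.
\]
\end{corollary}

Up to logarithms, the rate $M^{-1/2}$ is therefore the right one until $M$ reaches $d+d^2/N$. The error then falls like $1/M$ until it meets $(NM)^{-1/2}$. Our last result shows that some condition on the connections is needed for a local rule to achieve this.

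\begin{proposition}[Separate inputs]\label{prop:local}
Let $I^A=\{1,2\}$ and $I^B=\{3\}$. For every $N$ and every local rule, some feasible task satisfies $\gamma-\E\,\Disc_M(w_{1:M})\ge1/(7\sqrt M)$.
\end{proposition}

\section{A CONCRETE EXAMPLE}

The improvement does not come from a finer analysis of HAN with EWA: that rule has error of order $M^{-1/2}$ whatever its learning rate $\eta\geq 0$. Take three inputs, all connected to both $A$ and $B$, and let the classes alternate, starting with $A$. Objects of class $A$ have spiking probabilities $(1,0,0)$. Those of class $B$ have $(0,1,1)$ in a first task and $(1,0,1)$ in a second.

Let $e_i$ be the $i$th basis vector. In both tasks $\widehat r_m(w)=\ip{w^A-w^B}{x_m}\le\ip{w^A}{x_m}$. In the first task $x_m=e_1$ for all $m$, and $\gamma=1$. In the second $x_m$ alternates between $e_1$ and $e_2$, and $\gamma=1/2$. With the gains of HAN, $w_m^A$ is proportional to $\exp(2\eta\sum_{s<m}x_s)$, coordinate by coordinate.\\
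$\bullet$ If $\eta\le M^{-1/2}$, each of the first $\lceil\sqrt M\rceil$ rounds of the first task falls short of $\gamma$ by at least $1/(1+e^2)$, and no round exceeds $\gamma$.\\
$\bullet$ If $\eta>M^{-1/2}$, the lead in the second task is at most $1/2$ in odd rounds and at most $1/(1+e^{2\eta})$ in even rounds. The average shortfall is at least $\tanh(\eta)/4$.

On one of the two tasks, HAN therefore has $\Disc_M\le\gamma-1/(9\sqrt M)$, for every $N$. For $N\ge M$, Curved HAN has error $O(M^{-1}\ln M)$ on both.

\section{CONCLUSION}

The $M^{-1/2}$ term in the oracle inequality for Hawkes networks can be lowered to $M^{-1}$ up to logarithms, for linear and nonlinear activations. For the linear network with two balanced classes, the resulting rate is optimal up to logarithms in $M$, $N$ and $d$. We do not know the exact logarithmic factors, nor whether the rate $\rho$ can be reached in polynomial time in the linear case. It also remains open whether a fast rate is possible for a rule that keeps one number per synapse and receives a single reward signal.

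\appendix

\section{TABLE OF NOTATIONS}\label{app:not}

\begin{center}
\begin{tabular}{ll}
\textbf{NOTATION}&\textbf{DESCRIPTION}\\\hline
$d$, $k$& numbers of input neurons and of classes\\
$M$, $N$, $K$& number of objects, length of a presentation, length of the memory\\
$n=\xi M$& number of objects in the least represented class\\
$\omega_m$& weight of round $m$, with $\sum_m\omega_m=kn$\\
$r_m(w)$& mean lead of the correct neuron in round $m$\\
$\gamma$& largest safety discrepancy\\
$L$, $\Lambda$& $\ln(2dk/\alpha)$ and $\ln(Md)$\\
$\rho$& $\sqrt d/n+d/(n\sqrt N)+1/\sqrt{nN}$
\end{tabular}
\end{center}

\section{DETAILS ABOUT MULTISCALE HAN}\label{app:multi}

Let $C_1\ge1$ be a sufficiently large constant, depending only on $K$ and on the Lipschitz constant of $\varphi$. Set
\[
\Lambda=\ln(Md),\qquad \sigma=C_1\sqrt{\Lambda\Big(\frac1d+\frac1N\Big)},\qquad
\delta_l=2^l\sigma,\qquad h_l=\Big\lceil\frac{C_1\Lambda}{\delta_l^2}\Big\rceil .
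\]
The scales $\delta_l$ are used for the integers $l\ge0$ such that $\delta_l\le2$. There may be none.

\textbf{Estimates.} The random functions $R_{m,t}$ for $t=K+1,2K+1,\dots$ depend on disjoint time windows, so they are i.i.d. Form three disjoint groups of $N'=\lfloor(N-1)/(3K)\rfloor$ such times, and note that $N'\ge N/(6K)$. For $b=0,1,2$, let $\widehat r^{\,b}_m(w)$ be the mean of $R_{m,t}(w)$ over group $b$.

\textbf{Draws.} Given $w\in\W$, draw independently for each neuron $j$ an i.i.d.\ sequence of connections with law $w^j$. Let $w_{[h]}\in\W$ be the family of empirical frequencies of the first $h$ draws.

\textbf{Experts and gains.} The set $\mathcal E$ of experts consists of the pairs $(w,\theta)$ such that the coordinates of $w\in\W$ are multiples of $1/(2dn)$ and $\theta\in[-1,1]$ is a multiple of $1/n$. For an expert, let
\[
\widehat u^{\,b}=\widehat r^{\,b}_m(w)-\theta,\qquad
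\chi=\ind\{|\widehat u^{\,0}|\le2\sigma\},\qquad
P_l=\PP_{\mathrm{draws}}\big(\widehat r^{\,0}_m(w_{[h_l]})-\theta\le-\delta_l/2\big),
\]
and define
\[
G_m(w,\theta)=\chi\,\widehat u^{\,1}\Big(1-\frac{\widehat u^{\,2}}{3\sigma}\Big)-16\sum_l\delta_lP_l.
\]
The superscripts on $\widehat u$ are group indices.

\textbf{Views.} A \emph{view} $v$ is a finite-valued, possibly random observation of an expert, together with a coefficient $\lambda_v>0$. Let $\ell$ be the integer with $d\le2^\ell<2d$. We use the following views.\\
$\bullet$ The \emph{full view} is $(w,\theta)$ itself, with coefficient $192\sigma$.\\
$\bullet$ For each scale $\delta_l$, the \emph{penalty view} consists of $\theta$ and the first $h_l$ draws of each neuron. Its coefficient is $32\delta_l$.\\
$\bullet$ For $0\le l\le\ell$, the $l$th \emph{noise view} consists of the first $2^l$ draws of each neuron. Noise view $\ell+1$ consists of $w$ and the first $2^\ell$ draws of each neuron. For $0\le l\le \ell+1$, the coefficient is $\lambda_l=C_12^{-l}\sqrt{(n+d)/N}$.

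\textbf{Update.} For a distribution $\mu$ on $\mathcal E$, let $\mu^v$ be the law of view $v$ when the expert has law $\mu$. Let $H(\mu)=\sum_v\lambda_v\,\mathrm{Ent}(\mu^v)$, where $\mathrm{Ent}$ is the Shannon entropy. Writing $\ip{\mu}{f}$ for the mean of $f$ under $\mu$, define
\begin{equation}\label{eq:multi}
\mu_m=\arg\max_\mu\Phi_m(\mu),\qquad
\Phi_m(\mu)=\Big\langle\mu,\ \sum_{s\le m}\omega_s\theta+\sum_{s<m}\omega_sG_s\Big\rangle+H(\mu).
\end{equation}
The family $w_m$ is the first component of an expert drawn from $\mu_m$. Since $r_m$ is a sum of one term per neuron, the expected discrepancy is unchanged if each neuron draws its own block independently of the others.

\section{PROOFS}

We use the following standard facts; see \citet{blm}.

\smallskip\noindent
(T1) \emph{Bounded differences.} Let $f$ be a function of independent variables that changes by at most $c_t$ when the $t$th variable changes. Then $\E e^{\tau(f-\E f)}\le\exp(\tau^2\sum_tc_t^2/8)$ for all $\tau$. If adapted variables $Y_m$ satisfy $\E[e^{\tau Y_m}\mid\text{past}]\le e^{\tau^2v_m/2}$ for all $\tau$, with deterministic $v_m$, then
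\[
\PP\Big(\max_m\sum_{s\le m}Y_s\ge x\Big)\le\exp\Big(-\frac{x^2}{2\sum_m v_m}\Big)\qquad(x>0).
\]
(T2) \emph{Gibbs formula.} On a finite set, $\sup_Q\{\E_Qf-\lambda\KL(Q\|P)\}=\lambda\ln\E_Pe^{f/\lambda}$.

\smallskip\noindent
(T3) \emph{Symmetrization and contraction.} If $Z_1,\dots,Z_{N'}\in[-1,1]^D$ are i.i.d.\ and $f$ is $1$-Lipschitz, then, with the supremum taken over probability vectors,
\[
\E\sup_w\Big|\frac1{N'}\sum_tf(\ip w{Z_t})-\E f(\ip w{Z_1})\Big|\le4\sqrt{\frac{2\ln(2D)}{N'}}.
\]

\subsection{Proof of Theorem \ref{th:fast}}

In this proof $C$ denotes absolute constants. For $v=(v^j)_{j}\in\mathbb R^{I\times J}$, let $\|v\|^2=\sum_j|v^j|_1^2$. Pinsker's inequality gives $\|w-w'\|^2\le2\KL(w\|w')$. Define the quadratic forms
\[
Q_m(v)=\sum_{s\le m}\omega_s\ip{y_s(v)}{p_s}^2,\qquad
\widehat Q_m(v)=\sum_{s\le m}\omega_s\ip{y_s(v)}{\widehat p\,'_s}\ip{y_s(v)}{\widehat p\,''_s}.
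\]

\textbf{Step 1: the entropy absorbs the error in the curvature.}
Consider the matrices
\[
D^j_m=\sum_{s\le m,\ j(s)=j}\omega_s\big(\widehat p\,'_s(\widehat p\,''_s)^\top-p_sp_s^\top\big).
\]
The two halves of a round are independent, and each has at least $N/3$ steps. So every entry of the $s$th summand is centered, and changes by at most $3\omega_s/N$ when one input vector changes. The $\omega_s^2$ of one class sum to at most $n$. By (T1) and a union bound, outside an event of probability $2kd^2e^{-2L}\le\alpha/4$, all entries of all the $D^j_m$ are at most $3\sqrt{nL/N}$ in absolute value.

We have $\widehat Q_m(v)-Q_m(v)=\sum_jy^j(v)^\top D^j_m\,y^j(v)$ and $\sum_j|y^j(v)|_1^2\le4\|v\|^2$. Hence, for all $m$ and $v$,
\begin{equation}\label{eq:curv}
\kappa|\widehat Q_m(v)-Q_m(v)|\le12\kappa\sqrt{nL/N}\,\|v\|^2\le\frac\beta8\|v\|^2.
\end{equation}
In the relative interior of $\W$, the second derivative of $\KL(\cdot\|w_1)$ in a direction $v$ is at least $\|v\|^2$. That of $-F_m$ is thus at least $2\kappa\widehat Q_m(v)+\beta\|v\|^2\ge\frac{3\beta}4\|v\|^2$. This proves the strong concavity.

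\textbf{Step 2: one update.}
The entropy has infinite slope at the boundary, so $w_m$ lies in the relative interior of $\W$ and is a stationary point of $F_{m-1}$. For $w\in\W$ and $v=w-w_m$, this gives the exact expansion
\[
F_m(w)=F_{m-1}(w_m)+g_m(w_m)+\ip{\nabla g_m(w_m)}{v}-\kappa\widehat Q_m(v)-\beta\KL(w\|w_m).
\]
Write $r'=\widehat r\,'_m(w_m)$ and $r''=\widehat r\,''_m(w_m)$, both in $[-1,1]$. Then
\[
\ip{\nabla g_m(w_m)}v=\omega_m\ip{y_m(v)}{a_mp_m+\zeta_m},
\]
where $a_m=1-\kappa r'-\kappa r''\in[0,2]$ and
\[
\zeta_m=(\widehat p_m-p_m)-\kappa r''(\widehat p\,'_m-p_m)-\kappa r'(\widehat p\,''_m-p_m).
\]
By \eqref{eq:curv}, one quarter of $\beta\KL(w\|w_m)$ pays for replacing $\widehat Q_m$ with $Q_m$. Another quarter is at least $\frac\beta8|v|_2^2$. On the event of Step 1 we therefore have
\begin{equation}\label{eq:onestep}
F_m(w_{m+1})\le F_{m-1}(w_m)+g_m(w_m)+S_m+T_m,
\end{equation}
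where
\begin{align*}
S_m&=\sup_{v\in\mathbb R^{I\times J}}\Big\{\omega_ma_m\ip{y_m(v)}{p_m}-\kappa Q_m(v)-\frac\beta8|v|_2^2\Big\},\\
T_m&=\sup_{w\in\W}\Big\{\omega_m\ip{y_m(w-w_m)}{\zeta_m}-\frac\beta2\KL(w\|w_m)\Big\}.
\end{align*}

\textbf{Step 3: the terms $S_m$.}
Write $\ip{y_m(v)}{p_m}=\ip v{b_m}$, where $|b_m|_2^2\le2d$. Let $A_m=\frac{\beta}{8\kappa}\mathrm{Id}+\sum_{s\le m}\omega_sb_sb_s^\top$. Then
\[
\kappa S_m=\frac{\omega_m^2a_m^2}{4}\,b_m^\top A_m^{-1}b_m
\le\omega_mb_m^\top A_m^{-1}b_m
=1-\frac{\det A_{m-1}}{\det A_m}\le\ln\frac{\det A_m}{\det A_{m-1}}.
\]
The dimension is $kd$ and the trace of $A_M-A_0$ is at most $2dkn$. By the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:S}
\sum_mS_m\le\frac{kd}\kappa\ln\Big(1+\frac{16\kappa n}\beta\Big)\le100\,kdL\ln(1+n).
\end{equation}

\textbf{Step 4: the terms $T_m$.}
Let $e$ be a random vertex of $\W$, obtained by drawing one connection from each $w_m^j$ independently. Applying (T2) to each neuron gives
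\[
\exp(2T_m/\beta)=\E_e\exp\Big(\frac{2\omega_m}\beta\ip{y_m(e-w_m)}{\zeta_m}\Big).
\]
Condition on the earlier rounds and on $e$. The vector $\zeta_m$ is centered, because the two halves are independent. Changing one input vector changes each coordinate of $\zeta_m$ by at most $(1+3\kappa+6\kappa)/N\le2/N$. Also $|y_m(e-w_m)|_1\le4$. So (T1) gives
\[
\E[\exp(2T_m/\beta)\mid\text{past}]\le\exp\big(32\omega_m^2/(N\beta^2)\big).
\]
Multiply these bounds and apply Markov's inequality. With probability at least $1-\alpha/4$,
\begin{equation}\label{eq:T}
\sum_mT_m\le\frac{16kn}{N\beta}+\frac{\beta L}2.
\end{equation}

\textbf{Step 5: from the curved gain to the discrepancy.}
Let $q$ maximize the safety discrepancy, and put $B=dL\ln(1+n)+\sqrt{nL/N}$. We have $F_0(w_1)=0$ and $F_M(w_{M+1})\ge\sum_mg_m(q)-\beta k\ln d$. Moreover $\beta L=L+\sqrt{nL/N}$ and $n/(N\beta)\le\sqrt{nL/N}$. Summing \eqref{eq:onestep} and using \eqref{eq:S} and \eqref{eq:T}, we obtain
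\[
\sum_m\big(g_m(q)-g_m(w_m)\big)\le CkB.
\]
Let $f(r)=r-\kappa r^2$. For fixed $w$, the mean of $g_m(w)$ is $\omega_mf(r_m(w))$. Given the past, both $g_m(q)-g_m(w_m)$ and $\omega_m\widehat r_m(w_m)$ change by at most $C\omega_m/N$ when one input vector changes. Apply (T1) to each. Since $\sqrt{knL/N}\le kB$, outside a further event of probability $\alpha/2$ we have
\[
\sum_m\omega_m\big(f(r_m(q))-f(r_m(w_m))\big)\le CkB,\qquad
\sum_m\omega_m\big(r_m(w_m)-\widehat r_m(w_m)\big)\le CkB.
\]
The function $f$ is concave, with $f'\ge1/2$ on $[-1,1]$. As $r_m(q)\ge\gamma$ in every round,
\[
f(r_m(q))-f(r_m(w_m))\ge f(\gamma)-f(r_m(w_m))\ge f'(\gamma)\big(\gamma-r_m(w_m)\big).
\]
The factor $f'(\gamma)$ does not depend on $m$. Hence $\sum_m\omega_m(\gamma-\widehat r_m(w_m))\le CkB$. Dividing by $kn$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:general}}

Constants now depend on $K$ and on the Lipschitz constant of $\varphi$. We start with a deterministic property of \eqref{eq:multi}. Define
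\[
S_m=\sup_{\mu}\Big\{\omega_m\ip{\mu-\mu_m}{G_m}-\sum_v\lambda_v\KL(\mu^v\|\mu_m^v)\Big\}.
\]

\begin{proposition}[Regret bound]\label{prop:regret}
For every expert $(w^\circ,\theta^\circ)$,
\begin{equation}\label{eq:regret}
\sum_m\omega_m\big(\theta^\circ+G_m(w^\circ,\theta^\circ)\big)\le\max H+\sum_m\big(\omega_m\ip{\mu_m}{\theta+G_m}+S_m\big).
\end{equation}
Suppose moreover that $G_m=\sum_v\E_{\mathrm{draws}}V_v$, where each $V_v$ is a function of view $v$. Then $S_m\le\sum_vS_{m,v}$, where
\[
S_{m,v}=\lambda_v\ln\ip{\mu_m^v}{e^{\omega_mV_v/\lambda_v}}-\omega_m\ip{\mu^v_m}{V_v}\ge0.
\]
If $|V_v|\le\lambda_v$, then $S_{m,v}\le\omega_m\ip{\mu_m^v}{V_v^2}/\lambda_v$.
\end{proposition}

\begin{proof}
Because of the full view, $\Phi_m$ is strictly concave and its maximizer has full support. Stationarity gives $\Phi_m(\mu)=\Phi_m(\mu_m)-\sum_v\lambda_v\KL(\mu^v\|\mu^v_m)$ for every $\mu$. Let
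\[
U_m=\max_\mu\Big\{\Big\langle\mu,\sum_{s\le m}\omega_s(\theta+G_s)\Big\rangle+H(\mu)\Big\}.
\]
Then $U_m=\Phi_m(\mu_m)+\omega_m\ip{\mu_m}{G_m}+S_m$ and $\Phi_m(\mu_m)\le U_{m-1}+\omega_m\ip{\mu_m}\theta$. Since $U_0=\max H$ and $H\ge0$, summing gives \eqref{eq:regret}. The second claim follows by applying (T2) to each view separately. The third follows from $e^x\le1+x+x^2$ for $|x|\le1$, from $\ln(1+x)\le x$ and from $\omega_m\le1$.
\end{proof}

In Steps 1 to 4 we fix a round $m$ and condition on the past, so that $\mu_m$ is fixed. For an expert $(w,\theta)$, write $u=r_m(w)-\theta\in[-2,2]$. For $w\in\W$, write $\zeta^b(w)=\widehat r^{\,b}_m(w)-r_m(w)$.

\textbf{Step 1: two concentration bounds.}
Let $\Gamma$ be the event that $\sup_{w\in\W}|\zeta^b(w)|\le\sigma/8$ for $b=0,1,2$. Applying (T3) to each neuron bounds the mean of each supremum by $C\sqrt{\Lambda/N}$. By (T1), $\PP(\Gamma^c)\le1/(nd)$ if $C_1$ is large enough. Since $1/\sigma\le\sqrt d$ and $\sum_l\delta_l\le4$, we always have $|G_m|\le Cd$ and $S_m\le C\omega_md$. The event $\Gamma^c$ therefore contributes $O(1/n)$ to the expectations of $G_m$ and $S_m/\omega_m$.

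Let $\|Y\|_{\psi_2}=\inf\{a>0:\E e^{Y^2/a^2}\le2\}$. For fixed inputs, Hoeffding's inequality shows that $\ip{w^j_{[h]}-w^j}{Z^j_{m,t}}$ has $\psi_2$ norm at most $C/\sqrt h$ with respect to the draws. By the Lipschitz property and the triangle inequality,
\begin{equation}\label{eq:maurey}
\|R_{m,t}(w_{[h]})-R_{m,t}(w)\|_{\psi_2}\le C/\sqrt h .
\end{equation}
The same bound holds for the average $\widehat r^{\,0}_m$. For $C_1$ large enough, the probability over the draws that $|\widehat r^{\,0}_m(w_{[h_l]})-\widehat r^{\,0}_m(w)|>\delta_l/8$ is thus at most $1/(2n)$. On $\Gamma$ it follows that
\begin{equation}\label{eq:pen}
P_l\ge\tfrac12\quad\text{if }u\le-\delta_l,\qquad\qquad P_l\le\tfrac1{2n}\quad\text{if }u\ge0.
\end{equation}

\textbf{Step 2: splitting the gain among the views.}
Let $\Xi(w)=\zeta^1(w)-\zeta^1(w)\zeta^2(w)/(3\sigma)$. Then $G_m=Y+\Xi-16\sum_l\delta_lP_l$, where
\[
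Y=\chi u\Big(1-\frac{u+\zeta^1(w)+\zeta^2(w)}{3\sigma}\Big)-(1-\chi)\Xi(w) .
\]
Work on $\Gamma$. If $\chi=1$, then $|u|\le3\sigma$ and $|Y|\le\frac{25}{12}|u|$. If $\chi=0$, then $|u|>\sigma$ and $|Y|=|\Xi|\le\sigma$. In both cases $|Y|\le8(|u|\wedge\sigma)$. We assign $Y$ to the full view. To the $l$th penalty view we assign $-16\delta_l$ times the indicator of the event that defines $P_l$.

It remains to split $\Xi$. Put $\zeta^b_{-1}=0$, $\zeta^b_l=\zeta^b(w_{[2^l]})$ for $0\le l\le\ell$, and $\zeta^b_{\ell+1}=\zeta^b(w)$. Let $[x]$ be the projection of $x$ on $[-\sigma,\sigma]$. To noise view $l$ we assign
\[
V_l=\Big(1-\frac{[\zeta^2_l]}{3\sigma}\Big)(\zeta^1_l-\zeta^1_{l-1})-\frac{[\zeta^1_{l-1}]}{3\sigma}(\zeta^2_l-\zeta^2_{l-1}).
\]
On $\Gamma$ the projections have no effect, and $\sum_lV_l$ telescopes to $\Xi(w)$. Let $S_{m,l}\geq 0$ be the quantity attached to $V_l$ in Proposition~\ref{prop:regret}; it is defined outside $\Gamma$ as well. On $\Gamma$, that proposition gives
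\begin{equation}\label{eq:stab}
S_m\le\omega_m\Big\langle\mu_m,\ \frac{(|u|\wedge\sigma)^2}{3\sigma}+8\sum_l\delta_lP_l\Big\rangle+\sum_{l=0}^{\ell+1}S_{m,l}.
\end{equation}

\textbf{Step 3: the noise views.}
Let the expert have law $\mu_m$, and let the expert and the draws be independent of the inputs of round $m$. Each of the two terms of $V_l$ has the form $a(\zeta^b_l-\zeta^b_{l-1})$, where $|a|\le2$ and $a$ does not involve group $b$. Condition on the expert, the draws and the other group. Then
\[
\zeta_l^b-\zeta^b_{l-1}=\frac1{N'}\sum_t(\Delta_t-\E\Delta_t),
\]
where the $\Delta_t$ are the corresponding increments of $R_{m,t}$, and are i.i.d. For $l=0$ this means $\Delta_t=R_{m,t}(w_{[1]})$. In particular $\E V_l=0$. Let $\Delta$ denote one of the $\Delta_t$, and let $\varepsilon_t$ be independent uniform signs. Symmetrization, the bound $\cosh x\le e^{x^2/2}$ and convexity give, for any real $x$,
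\[
\E e^{x(\zeta^b_l-\zeta^b_{l-1})}
\le\E\exp\Big(\frac{2x}{N'}\sum_t\varepsilon_t\Delta_t\Big)
\le\E\exp\Big(\frac{2x^2}{N'^2}\sum_t\Delta_t^2\Big)
\le\E\exp\Big(\frac{2x^2\Delta^2}{N'}\Big).
\]
Take $x=2\tau a$, remove the conditioning, and apply the Cauchy--Schwarz inequality to the two terms of $V_l$. This gives $\E e^{\tau V_l}\le\E\exp(32\tau^2\Delta^2/N')$.

For fixed inputs and a fixed expert, \eqref{eq:maurey} gives $\|\Delta\|_{\psi_2}\le C2^{-l/2}$; for $l=0$ we use $|\Delta|\le1$. By Jensen's inequality there is a constant $C_2$, independent of $C_1$, such that
\[
\ln\E e^{\tau V_l}\le\frac{C_2\tau^2}{N2^l}\qquad\text{whenever the right-hand side is at most }1.
\]
For $\tau=\omega_m/\lambda_l$ we have $\tau^2/(N2^l)\le2^l/(C_1^2(n+d))\le4/C_1^2$. So the condition holds if $C_1$ is large enough, and we now fix $C_1$. By concavity of the logarithm, and since $\ell+2\le C\Lambda$,
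\begin{equation}\label{eq:noise}
\sum_{l=0}^{\ell+1}\E S_{m,l}\le\sum_{l=0}^{\ell+1}\frac{C_2\omega_m^2}{N2^l\lambda_l}\le\frac{C\Lambda\omega_m}{\sqrt{nN}}.
\end{equation}

\textbf{Step 4: the expected gain.}
The three groups are independent, so
\begin{equation}\label{eq:mean}
\E G_m=\E\Big[\chi\Big(u-\frac{u^2}{3\sigma}\Big)-16\sum_l\delta_lP_l\Big].
\end{equation}
We claim that on $\Gamma$,
\begin{equation}\label{eq:key}
\chi\Big(u-\frac{u^2}{3\sigma}\Big)+\frac{(|u|\wedge\sigma)^2}{3\sigma}-8\sum_l\delta_lP_l\le u.
\end{equation}
$\bullet$ If $|u|\le\sigma$, then $\chi=1$ and the first two terms add up to $u$.\\
$\bullet$ If $u>\sigma$, the first term is at most $u-\sigma/3$ for either value of $\chi$, and the second equals $\sigma/3$.\\
$\bullet$ If $u<-\sigma$, the first two terms add up to at most $|u|$. Choose $l$ with $\delta_l\le|u|<2\delta_l$. By \eqref{eq:pen}, $8\delta_lP_l\ge2|u|$, so the left-hand side is at most $-|u|=u$.

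This proves the claim. Combine \eqref{eq:stab}, \eqref{eq:noise}, \eqref{eq:mean} and \eqref{eq:key}. All the terms in \eqref{eq:key} are $O(d)$, so $\Gamma^c$ adds only $O(\omega_m/n)$. Since $\theta+u=r_m(w)$, we get
\begin{equation}\label{eq:learner}
\E\big[\omega_m\ip{\mu_m}{\theta+G_m}+S_m\big]\le\omega_m\ip{\mu_m}{r_m}+C\omega_m\Big(\frac1n+\frac\Lambda{\sqrt{nN}}\Big).
\end{equation}

\textbf{Step 5: the best expert.}
Round a maximizer of the safety discrepancy to a family $w^\circ$ of the grid, moving each block by at most $1/n$ in $\ell^1$ norm. Let $\theta^\circ$ be the largest multiple of $1/n$ not exceeding $\min_mr_m(w^\circ)$. Then $\theta^\circ\ge\gamma-C/n$, and this expert has $u\ge0$ in every round. On $\Gamma$, $\chi=1$ implies $u\le3\sigma$, so $\chi(u-u^2/(3\sigma))\ge0$. By \eqref{eq:pen} and \eqref{eq:mean},
\begin{equation}\label{eq:best}
\E G_m(w^\circ,\theta^\circ)\ge-C/n.
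\end{equation}

\textbf{Step 6: the size of the entropy.}
We bound each entropy by the logarithm of the number of possible values. This gives $Ckd\Lambda$ for the full view, $Ck\Lambda^2/\delta_l^2$ for penalty view $l$, and $Ck2^l\Lambda$ for noise view $l$. Hence
\[
\max H\le Ck\Big(\sigma d\Lambda+\frac{\Lambda^2}\sigma+\Lambda^2\sqrt{\frac{n+d}N}\Big)
\le Ck\Lambda^2\Big(\sqrt d+\frac d{\sqrt N}+\sqrt{\frac nN}\Big)=Ckn\Lambda^2\rho.
\]
Take expectations in \eqref{eq:regret}, and insert this bound, \eqref{eq:learner} and \eqref{eq:best}. Since $\E\ip{\mu_m}{r_m}=\E r_m(w_m)$, dividing by $kn=\sum_m\omega_m$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Let the classes alternate. For round $m$ we specify the law of a vector $Y\in\{0,1\}^I$ with mean $x_m$. The inputs are i.i.d.\ copies of $Y$ if the class is $A$, and of $(1,\dots,1)-Y$ if it is $B$. In both cases $r_m(w)=\ip{w^A-w^B}{x_m}\le\ip{w^A}{x_m}$. The natures are those of the presented objects.

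Each construction leaves at least one input unused, and $Y$ is zero on unused inputs. Putting $q^B$ on such an input shows that $\gamma\ge\min_m\ip{q^A}{x_m}$ for every probability vector $q^A$. We draw the whole task at random in advance, in such a way that $\gamma\ge\gamma_0$ always holds for a fixed $\gamma_0>0$. By averaging over tasks, it suffices to bound
\[
\mathcal D=\sum_m\big(\gamma_0-\E\ip{w_m^A}{x_m}\big)
\]
from below: some task then has $\gamma-\E\,\Disc_M\ge\mathcal D/M$. If a construction uses only $T\le M$ rounds, then in the later rounds we give mean $\gamma_0$ to all the inputs that it uses. These rounds preserve $\gamma\ge\gamma_0$ and add nonnegative terms to $\mathcal D$. Let $D=\lfloor(d-1)/2\rfloor\ge2$.

\textbf{First term.}
Let $T$ be the largest power of two not exceeding $D\wedge M$. Let $z_1,\dots,z_T$ be the rows of a $T\times T$ Hadamard matrix, multiplied by independent uniform signs. Use $2T$ inputs indexed by $(i,s)\in\{1,\dots,T\}\times\{-1,1\}$. In round $m$, let $Y^{i,s}=(1+sz_{m,i})/2$.

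The vector $v=T^{-3/2}\sum_mz_m$ satisfies $|v|_1\le\sqrt T|v|_2=1$ and $\ip v{z_m}=T^{-1/2}$. The probability vector $q^A_{i,s}=(sv_i)_++(1-|v|_1)/(2T)$ therefore has $\ip{q^A}{x_m}=\gamma_0:=\frac12+\frac1{2\sqrt T}$ for every $m\le T$. The sign of $z_m$ is independent of $w_m$, so $\E\ip{w^A_m}{x_m}\le1/2$. Thus $\mathcal D\ge\sqrt T/2\ge c\sqrt{n\wedge d}$.

\textbf{Second term.}
Let $c_0\le1/4$ be a small absolute constant, and set
\[
T=M\wedge\Big\lfloor\frac{c_0^2D^2}{N\ln d}\Big\rfloor,\qquad b=\frac{c_0}{\sqrt{T\ln d}}.
\]
If $T=0$, the second term of the theorem is $O(1/n)$ and is covered by the first. So assume $T\ge1$.

Draw $a$ uniformly in $\{-1,1\}^D$. Given $a$, draw independent signs $z_{m,i}$ with mean $ba_i$, and let $t_m=\ip a{z_m}/D\in[-1,1]$. Use $2D$ inputs indexed by $(i,s)$. On these inputs, in round $m$, let $Y$ be
\[
\begin{cases}
\text{the pattern }\big((1+sz_{m,i})/2\big)_{i,s}&\text{with probability }1/4,\\
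\text{all ones}&\text{with probability }(3-t_m)/8,\\
\text{all zeros}&\text{with probability }(3+t_m)/8.
\end{cases}
\]
Then $x_m^{i,s}=\frac12+\frac18(sz_{m,i}-t_m)$. The uniform distribution $q^A$ on the inputs $(i,a_i)$ has $\ip{q^A}{x_m}=\gamma_0:=1/2$ in every round.

Fix $m\le T$. Let $\mathcal F$ be generated by the vectors $z_{m'}$ and the inputs of the rounds $m'<m$, together with the randomness of the rule. We have $\E[x_m^{i,s}\mid a,\mathcal F]=\frac12+\frac b8(sa_i-1)\geq 0$. Therefore
\begin{equation}\label{eq:post}
\E\ip{w^A_m}{x_m}\le\frac12-\frac b8\Big(1-\E\max_i\big|\E[a_i\mid\mathcal F]\big|\Big).
\end{equation}
Let $\mathcal L_i$ be the log-likelihood ratio of the observations in $\mathcal F$ under $a$, against $a$ with its $i$th sign reversed. It is a sum of two kinds of terms.\\
$\bullet$ At most $T$ terms come from the signs $z_{m',i}$. Each is $O(b)$ in absolute value, and its conditional mean, a Kullback--Leibler divergence, is $O(b^2)$.\\
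$\bullet$ At most $TN$ terms come from the inputs. Reversing $a_i$ moves two probabilities in $[1/4,1/2]$ by $1/(4D)$. So each term is $O(1/D)$ in absolute value, with conditional mean $O(1/D^2)$.

Now $Tb^2+TN/D^2\le2c_0^2/\ln d$. For $c_0$ small enough, the conditional means sum to at most $1/4$, and the Azuma--Hoeffding inequality gives $\PP(|\mathcal L_i|>1/2)\le1/(4D)$. By Bayes' formula, the conditional mean of $a_i$ given $\mathcal F$ and the other signs has absolute value $\tanh(|\mathcal L_i|/2)$. Jensen's inequality and a union bound yield
\[
\E\max_i\big|\E[a_i\mid\mathcal F]\big|\le\E\max_i\tanh(|\mathcal L_i|/2)\le\tfrac14+\tfrac14.
\]
By \eqref{eq:post},
\[
\mathcal D\ge\frac{Tb}{16}\ge c\,\frac{\sqrt n\wedge(d/\sqrt N)}{\ln d}.
\]

\textbf{Third term.}
Use $d-1$ independent inputs, with the same law in all rounds. One of them, $i^*$, is chosen uniformly and has mean $\gamma_0:=1/2+\epsilon$. The others have mean $1/2$. Take
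\[
\epsilon=\frac14\Big(1\wedge\sqrt{\frac{\ln(d-1)}{MN}}\Big).
\]
The mutual information between $i^*$ and all the inputs is at most $4MN\epsilon^2\le\frac14\ln(d-1)$. Regard a draw from $w^A_m$ as a guess of $i^*$. By Fano's inequality it is correct with probability at most $\frac14+\frac{\ln2}{\ln(d-1)}\le\frac34$. Hence $\mathcal D\ge M\epsilon/4$.

Dividing the three bounds by $M=2n$ proves the theorem. \qed

\subsubsection{Proof of Corollary \ref{cor:minimax}}

The number $\min\{n^{-1/2},\rho\}$ is at most the sum of the minima of $n^{-1/2}$ with each of the three terms of $\rho$. So the lower bound follows from Theorem~\ref{th:lower}.

For the upper bound, \eqref{eq:source} with $\alpha=1/M$ gives $E^*\le C\sqrt{\ln(Md)/n}$. If $N\le3$ this is enough, since then $\rho\ge(3n)^{-1/2}$. Suppose $N>3$. In the linear network $r_m$ and $\gamma$ do not depend on the filter $g_+$, so we may compute the weights of Multiscale HAN as if $K=1$. Theorem~\ref{th:general} then gives $E^*\le C\rho\ln^2(Md)$ with $C$ absolute. \qed

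\subsection{Proof of Proposition \ref{prop:local}}

Let the classes alternate, and let $s_m=1$ for class $A$ and $s_m=-1$ for class $B$. Draw independent uniform signs $\varepsilon_m$ and set $p^1_m=\frac12+\frac{\varepsilon_m}4$ and $p^2_m=\frac12-\frac{\varepsilon_m}4$. Let $i^*\in\{1,2\}$ maximize $\sum_ms_mp^i_m$. Since $\sum_ms_m=0$, the maximum equals $\frac14|\sum_ms_m\varepsilon_m|$. Set $p^3_m=p^{i^*}_m-s_m/4\in[0,1]$, and let the three inputs spike independently. Neuron $B$ has a single connection, so
\[
r_m(w)=\tfrac14+s_m\big(\ip{w^A}{p_m}-p_m^{i^*}\big).
\]
Putting all of $w^A$ on $i^*$ shows that $\gamma\ge1/4$. Under a local rule, $w^A_m$ depends only on the labels, on the earlier spikes of inputs $1$ and $2$, and on the randomness of the rule. It is thus independent of $\varepsilon_m$, and $\E\ip{w^A_m}{p_m}=1/2$. Averaging over tasks,
\[
\E\,\Disc_M=\frac14-\frac1{4M}\,\E\Big|\sum_ms_m\varepsilon_m\Big|\le\frac14-\frac1{4\sqrt{3M}},
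\]
by Khintchine's inequality in the form $\E|\sum_m\varepsilon_m|\ge\sqrt{M/3}$. Since $4\sqrt3<7$, some task satisfies the claim. \qed

\end{document}
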